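# COUNTING DISTINCT ELEMENTS IN A STREAM OF ARITHMETIC PROGRESSIONS VIA KAKEYA ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-pass estimation of $F_0$, the number of distinct integers, in a stream whose items are arithmetic progressions in $[1,n]$ with arbitrary common differences. For intervals, Pavan and Tirthapura achieve logarithmic amortized time per item. When the differences vary, the published $(\epsilon,\delta)$-approximation algorithms spend about $\epsilon^{-2}$ time per item. We show that progressions can be sampled together much faster than one at a time, and we bound the cost by Kakeya-type estimates for sets of integers. Our algorithm uses $\tilde O(\epsilon^{-2})$ bits and answers queries in constant time. On insertion-only streams of $m\ge\epsilon^{-3}$ items, its expected amortized time per item satisfies each of the following bounds: (1) $\tilde O(\epsilon^{-0.861})$. (2) $\tilde O(\epsilon^{-4/5})\cdot n^{o(1)}$. (3) $\tilde O(\epsilon^{-2/3-\eta})$ for every fixed $\eta>0$, either under the arithmetic Kakeya conjecture or, unconditionally, from the moment that $F_0$ reaches $\epsilon^{-8/3}$. Here $\tilde O$ hides powers of $\log\frac{nm}{\epsilon\delta}$. The same method lists, with high probability, the exact union of $N$ progressions that cover $N$ integers, in expected time $\tilde O(N^{1.431})$.

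**Key words.** data streams, range efficiency, distinct elements, arithmetic progressions, arithmetic Kakeya problem

**AMS subject classifications.** 68W20, 68W25, 68W40, 11B25

## 1. Introduction.

An item of a data stream often stands for a whole set of integers, and an algorithm should not have to read that set element by element. Pavan and Tirthapura [PT07] showed how to estimate the size $F_0$ of the union of a stream of intervals in logarithmic amortized time per interval. Their algorithm rests on two facts. First, a *range sampling* routine quickly counts the points of an interval that a linear hash function selects. Second, two overlapping intervals merge into one, so the selected points never have to be listed.

They remark that arithmetic progressions can be handled just as efficiently. This is true of the range sampling routine, and of the whole algorithm when all progressions share one difference. Merging fails when the differences vary: the union of $\{2,4,6,\dots\}$ and $\{3,6,9,\dots\}$ is not a progression. One can instead list the selected points of each item, but an item may contain a constant fraction of a sample of $\epsilon^{-2}$ points. Later algorithms for progressions pay this price as well [MVC21, NVG⁺24].

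This suggests a question about range sampling itself. *Can many progressions with different differences be sampled together faster than one by one, and what determines the saving?*

We show that progressions with the same difference can share their work in the frequency domain. The expensive inputs are then those that pack long progressions with many different differences into a small set. Limiting such packings is the arithmetic Kakeya problem, and estimates for that problem become running time bounds.

DEFINITION 1. *A number $\alpha\in[1,2]$ is* admissible *if there are constants $r$ and $C$ such that, in every finite set $Z$ of integers, the $r$-term progressions have at most $C|Z|^\alpha$ distinct positive differences.*

Trivially $2$ is admissible. Katz and Tao [KT02] proved that every $\alpha\in(1.67513\ldots,2]$ is admissible; see [CK26, Lemma A.3] for this formulation. The arithmetic Kakeya conjecture states that every $\alpha\in(1,2]$ is admissible [GR19, Conjecture 1′].

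### 1.1. Our results.

The input is a stream of at most $m$ progressions in $[1,n]$, fixed in advance. Each is given by its first term, difference, and length. An *$(\epsilon,\delta)$-estimate* has relative error at most $\epsilon$ with probability at least $1-\delta$. Let $\tau=n^{O(1/\log\log n)}$ be the largest number of divisors of an integer in $[1,2n]$. Implied constants may depend on the fixed numbers $\alpha$ and $\eta$.

THEOREM 1. *There is a one-pass algorithm that uses $\tilde O(\epsilon^{-2})$ bits and returns an $(\epsilon,\delta)$-estimate of $F_0$, at any time, in $O(1)$ time. Its total expected processing time is $\tilde O((m+\epsilon^{-3})\,T)$, where $T$ is any of the following:*

* *(a) $\epsilon^{-2/(4-\alpha)}$, for any admissible $\alpha$;*
* *(b) $\tau^{1/5}\epsilon^{-4/5}$;*
* *(c) $\epsilon^{-2/3-\eta}$, for any $\eta>0$, if we count only the time spent after $F_0$ has reached $\epsilon^{-8/3}$.*

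*If the only query comes at the end of the stream, then $m+\epsilon^{-3}$ can be replaced by $m+\epsilon^{-2}$.*

One algorithm achieves all three bounds. In (a), the trivial exponent $\alpha=2$ gives the square-root bound $1/\epsilon$. The Katz–Tao theorem gives $\epsilon^{-0.861}$, and the conjecture gives $\epsilon^{-2/3-\eta}$. With $\tilde O(\epsilon^{-4})$ bits, the amortized time on long streams becomes polylogarithmic (section 6.2).

### 1.2. Applications.

With the sampling probability set to 1, our method computes unions exactly.

THEOREM 2. *Let $m$ progressions in $[1,n]$ have a union of size $N$. With probability $1-\delta$, the union can be listed in expected time $\tilde O(m+N+B)$, where $B$ is any of*
$$m\,(N^2/m)^{1/(4-\alpha)}\ \ (\alpha\text{ admissible}),\qquad \tau^{1/5}m^{3/5}N^{4/5},\qquad n+(mn)^{2/3}.$$

For $m=N$, the first two bounds are $\tilde O(N^{1.431})$ and $N^{7/5}n^{o(1)}$. For comparison, the folklore square-root decomposition takes $O(m+n\sqrt m)$ time.

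### 1.3. Related work.

Karp, Luby, and Madras [KLM89] estimate the size of a union of $m$ sets with $O(m/\epsilon^2)$ size, sampling, and membership queries. Bringmann et al. [BLN⁺25] proved that this is optimal for such queries. Meel, Vinodchandran, and Chakraborty [MVC21] gave a streaming algorithm in the same model and applied it to progressions, with $\tilde O(\epsilon^{-2})$ time per item. Nandi et al. [NVG⁺24] improved the logarithmic factors. Our sample is that of Gibbons and Tirthapura [GT01], with the hash function of [PT07].

Several ingredients of section 3 are standard. Filtering followed by hashing into buckets comes from sparse Fourier transforms [HIKP12]. Splitting a sum with a Gaussian into a direct part and a Fourier part goes back to Ewald [Ewa21]. Lemma 1 is a form of the nonuniform FFT [DR93, AD96].

Section 4 needs Kakeya estimates that allow many progressions with the same difference. These are arithmetic analogues of Wolff's X-ray estimate [Wol98]. Lemma 3 deduces one from any admissible exponent, using random linear maps, a device also used by Green and Ruzsa [GR19]. Lemma 5 adapts an argument of Chen and Korsky [CK26, Lemma 2.1], who treat one progression per difference. Part (c) of Theorem 1 uses a theorem of Gilboa and Pinchasi [GP14]. Bakshi et al. [BCK⁺26] recently connected the arithmetic Kakeya problem to another algorithmic question, the maximum load of linear hashing.

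**Organization of this paper.** Section 2 fixes notation and outlines the method. Section 3 gives the batch sampling algorithm, and section 4 bounds its running time. Section 5 proves Theorem 1. Section 6 proves Theorem 2 and gives a time–space trade-off.

## 2. A high level overview.

### 2.1. The sample.

Fix a prime $p\in[10n,20n]$, and choose $a,b$ uniformly from $\mathbb Z_p$. For every integer $x$, let $h(x)=(ax+b)\bmod p$. Each value is uniform, and the values on $[1,n]$ are pairwise independent. For a level $0\le\ell\le\lceil\log n\rceil$, put
$$\rho=2^{-\ell},\qquad R_\ell=\{0,\dots,\lfloor \rho p\rfloor-1\},\qquad P_\ell=|R_\ell|/p .$$
Then $\rho p\ge5$ and $\rho/2\le P_\ell\le\rho$. The *sample* of a set $U$ is $X_\ell(U)=\{x\in U: h(x)\in R_\ell\}$.

FACT 1. *Given an arithmetic progression over $\mathbb Z_p$ and a cyclic interval of $\mathbb Z_p$, the indices of the terms that lie in the interval can be listed in time $\tilde O(1+\text{number of such terms})$ and space $\tilde O(1)$.*

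Indeed, [PT07, Theorems 1 and 2] count these terms with logarithmically many operations, and bisection lists them.

We write $e(y)=\exp(2\pi i y)$, and $\|y\|$ for the distance from $y$ to the nearest integer. Let $\nu$ be the maximum of a large constant, $n$, $m$, $1/\delta$, and the sample and buffer sizes introduced below. Put $\lambda=\lceil\log_2\nu\rceil$. A quantity is *negligible* if it is $O(\nu^{-c})$ for every constant $c$; an example is $\exp(-\lambda^2)$. We compute with $\lambda^3$-bit fixed-point numbers, so rounding errors are negligible and each elementary operation takes $\tilde O(1)$ time.

### 2.2. Sampling in batches.

We keep incoming progressions in a buffer and sample them together.

PROBLEM 1. *Given $m$ progressions with union $U$, a level $\ell$, and an integer $K\ge\rho|U|$, compute $X_\ell(U)$.*

Listing the sample of a progression of length $L$ costs about $\rho L$. In section 3 we show that $\mu$ progressions with the same difference can instead be processed at a cost of about $\sqrt{K/\mu}$ each. So a progression is expensive only if it is long and has few parallel companions. In section 4 we show that at most $\tilde O(K^2/T^{4-\alpha})$ progressions cost $T$ or more. For $m=K\approx\epsilon^{-2}$, the average cost is therefore $\tilde O(K^{1/(4-\alpha)})$.

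## 3. Batch sampling algorithm.

### 3.1. Intuition.

We hash the sample into about $K$ buckets and try to compute the bucket totals without visiting the sampled points. Give a progression smooth ends, blurred over $\sigma$ terms. The error made at the ends involves about $\rho\sigma$ sampled points, which we list.

The smoothed progression affects only about $K/(\rho\sigma)$ Fourier coefficients of the bucket array. Which coefficients these are depends only on the difference, so one nonuniform FFT serves all $\mu$ progressions with that difference. The total cost $\mu\rho\sigma+K/(\rho\sigma)$ is smallest at $\rho\sigma=\sqrt{K/\mu}$.

### 3.2. Formal description.

First we sort the progressions and merge those that overlap and have the same difference. Afterward, progressions with equal differences are disjoint. Let $f(x)$ be the number of progressions that contain $x$.

A *group* consists of all progressions with a given difference and with length in $[L,2L)$, where $L$ is a power of two. If a progression $A$ lies in a group of size $\mu(A)$, its *cost* is
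$$c(A)=\min\Big\{\rho|A|,\ \sqrt{K/\mu(A)}\Big\}.$$

We replace the sharp test $h(x)\in R_\ell$ by the weight
$$w(x)=\sum_{z\in\mathbb Z}\exp\!\big(-\pi(h(x)/p+z)^2/\rho^2\big)=\rho\sum_{k\in\mathbb Z}\exp(-\pi\rho^2k^2)\,e\big(k(ax+b)/p\big). \tag{1}$$
The two series agree by Poisson summation. We have $0\le w\le2$, and $w(x)\ge\exp(-\pi)$ whenever $h(x)\in R_\ell$.

Call an integer $x$ *near* if $\|h(x)/p\|\le\lambda\rho$. Every integer is near with probability at most $3\lambda\rho$. If $x$ is not near, then $w(x)$ is negligible.

Let $K^+=300\lambda^2K$. Choose $Q=\Theta(\lambda^2K^+)$ so that $[Q,2Q]$ contains at least $2\lambda K^+$ primes other than $p$; note that $Q\le\nu^2$. Let $\theta_0=\nu^{-6}$. For such a prime $q$ and for $\theta\in\{\theta_0,2\theta_0\}$, define the bucket array
$$Y_{q,\theta}[v]=\sum_{x\equiv v\ (\mathrm{mod}\ q)}f(x)\,w(x)\,e(\theta x),\qquad v\in\mathbb Z_q .$$

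PROCEDURE `BatchSample`.

1. Merge the progressions and form the groups.
2. Choose $5\lambda$ primes $q\ne p$ from $[Q,2Q]$, independently and uniformly.
3. Compute all arrays $Y_{q,\theta}$ with negligible error, by Lemma 2 below.
4. For each $q$ and $v$ with $|Y_{q,\theta_0}[v]|\ge1/50$, form a *candidate*: the integer nearest to $\arg\big(Y_{q,2\theta_0}[v]/Y_{q,\theta_0}[v]\big)/(2\pi\theta_0)$.
5. **Return** the candidates $x\in[1,n]$ such that $h(x)\in R_\ell$ and $|Y_{q,\theta_0}[x\bmod q]|\ge1/50$ for every chosen $q$.

### 3.3. Correctness of BatchSample.

THEOREM 3. *Fix any $h$ for which $U$ has at most $K^+$ near points. Then `BatchSample` returns $X_\ell(U)$ with probability at least $1-\nu^{-4}$.*

*Proof.* Say that $q$ *isolates* $x\in[1,n]$ if no near point of $U\setminus\{x\}$ is congruent to $x$ modulo $q$. A nonzero difference of two points has at most $\lambda$ prime factors. Hence a random $q$ isolates $x$ with probability at least $1/2$. With probability at least $1-n2^{-5\lambda}\ge1-\nu^{-4}$, every $x\in[1,n]$ is isolated by some chosen prime. Assume that this happens.

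Let $x\in X_\ell(U)$. All phases $\theta_0x'$ with $x'\in[1,n]$ are at most $\nu^{-5}$. So for every $q$ the real part of $Y_{q,\theta_0}[x\bmod q]$ exceeds $1/25$. If $q$ isolates $x$, then $Y_{q,\theta}[x\bmod q]$ equals $f(x)w(x)e(\theta x)$ up to a negligible error. Thus step 4 produces $x$, and step 5 keeps it.

If $x\in[1,n]\setminus U$, its bucket is negligible for an isolating prime, and step 5 rejects it. Step 5 also rejects the points of $U\setminus X_\ell(U)$. ∎

### 3.4. Complexity of BatchSample.

LEMMA 1. *Let $\Omega$ be the set of integer points in a parallelogram centered at the origin, whose vertices are rationals of $\tilde O(1)$ bits. Given $M$ triples $(c_y,\beta_y,\beta'_y)$ with $|c_y|\le1$ and $\beta_y,\beta'_y$ real, the sums*
$$\sum_y c_y\,e(k\beta_y+u\beta'_y),\qquad (k,u)\in\Omega,$$
*can be listed with negligible error in time $\tilde O(M+|\Omega|)$ and space $\tilde O(M)$.*

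*Proof.* Map the parallelogram linearly onto $[-1,1]^2$, and compute a Gauss-reduced basis $b_1,b_2$ of the image of $\mathbb Z^2$. The angle between $b_1$ and $b_2$ is between $60^\circ$ and $120^\circ$. So every point $i_1b_1+i_2b_2$ of the square satisfies $|i_j|\le2/|b_j|$ for $j=1,2$. Conversely, all points with $|i_j|\le1/(2|b_j|)$ lie in the square. Therefore, in the coordinates $(i_1,i_2)$, the set $\Omega$ lies in a box with $O(|\Omega|)$ points. The phases remain linear in these coordinates.

Cover the box by $O(1+|\Omega|/M)$ tiles with $O(M)$ points each. In an $M_1\times M_2$ tile, absorb the position of the corner into $c_y$, so that $0\le i_j<M_j$. Write the frequency of term $y$ in coordinate $j$ as $(g_{yj}+\delta_{yj})/M_j$, with $g_{yj}$ an integer and $|\delta_{yj}|\le1/2$. Expand each factor $e(\delta_{yj}\,i_j/M_j)$ in its Taylor series to degree $\lambda^2$; the remainder is negligible. Each of the $\tilde O(1)$ resulting terms is a monomial in $i_1/M_1$ and $i_2/M_2$, times a discrete Fourier transform of size $M_1\times M_2$. So a tile takes $\tilde O(M)$ time and space. ∎

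LEMMA 2. *An array $Y_{q,\theta}$ can be computed with negligible error in space $\tilde O(m+K)$ and in time $\tilde O(m+K+\sum_Ac(A))$, in expectation over $h$ and $q$.*

*Proof.* Consider a group of $\mu$ progressions with difference $d$ and lengths in $[L,2L)$. Write its members as $A=\{x_A+td:0\le t<L_A\}$. Put $G=\lceil\sqrt{K/\mu}\,\rceil$.

*Direct case.* Suppose that $\rho L\le G$ or $q\mid d$. We list the near points of each $A$ by Fact 1 and add their contributions to the buckets. This takes expected time $\tilde O(1+\rho|A|)$. If $\rho L\le G$, that is $\tilde O(1+c(A))$. The event $q\mid d$ is independent of $h$ and has probability at most $1/K$. Since $\rho|A|\le K$, it adds $\tilde O(1)$ per progression in expectation.

In the remaining case $\rho L>G$ and $q\nmid d$, so that $G\le1+c(A)$ for each member $A$. Put $\sigma=G/\rho\le n$ and
$$\varphi_A(t)=\int_0^{L_A}\sigma^{-1}\exp\big(-\pi(t-s)^2/\sigma^2\big)\,ds .$$
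We split the indicator of $0\le t<L_A$ into $\varphi_A(t)$ and a remainder.

*The remainder.* Its total is negligible, apart from the indices $t$ that lie within $\lambda\sigma$ of $0$ or $L_A$ and for which $x_A+td$ is near. We list these by Fact 1 and add their contributions. Their expected number is $O(\lambda^2\rho\sigma)=\tilde O(G)$ per progression.

*The smooth part.* Let $V$ be the contribution of the functions $\varphi_A$ to $Y_{q,\theta}$. For $0\le j<q$, its Fourier coefficient is
$$\hat V[j]=\sum_vV[v]\,e(vj/q)=\sum_A\sum_{t\in\mathbb Z}\varphi_A(t)\,w(x_A+td)\,e\big((\theta+j/q)(x_A+td)\big).$$
Substitute the second series in (1), and put $\omega=ka/p+j/q+\theta$. Then apply Poisson summation to the sum over $t$, using
$$\int\varphi_A(t)\,e(\xi t)\,dt=\exp(-\pi\sigma^2\xi^2)\,\frac{e(\xi L_A)-1}{2\pi i\xi}.$$
With $\xi=d\omega-z$, this gives
$$\hat V[j]=\sum_{k,z\in\mathbb Z}\rho\,\exp(-\pi\rho^2k^2-\pi\sigma^2\xi^2)\;e(kb/p)\;\frac{\Psi(\omega)}{2\pi i\xi}, \tag{2}$$
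where
$$\Psi(\omega)=\sum_A\big(e(\omega(x_A+dL_A))-e(\omega x_A)\big).$$
The number $\xi-d\theta$ is a multiple of $1/(pq)$, and $\theta_0\le d\theta<1/(2pq)$. Hence $|\xi|\ge\theta_0$, and division by $\xi$ keeps negligible errors negligible.

Since $q\nmid d$, the map $(j,z)\mapsto u=dj-qz$ is a bijection onto $\mathbb Z$. If $\bar d$ is the inverse of $d$ modulo $q$, then
$$j=u\bar d\bmod q,\qquad \xi=dka/p+u/q+d\theta,\qquad \omega\equiv ka/p+u\bar d/q+\theta\pmod 1 .$$
Because $d\theta\le1/\sigma$, the Gaussian factor in (2) makes the total of all terms negligible outside
$$\Omega=\{(k,u)\in\mathbb Z^2:\ |k|\le\lambda/\rho,\ \ |dka/p+u/q|\le2\lambda/\sigma\}.$$
As a function of $(k,u)$, $\Psi(\omega)$ is a sum of $2\mu$ exponentials of the form in Lemma 1. So all terms indexed by $\Omega$ can be computed, and added to the proper entries of $\hat V$, in time $\tilde O(\mu+|\Omega|)$.

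It remains to estimate $|\Omega|$. If $p\nmid k$, then $qdka/p$ modulo 1 is a uniformly random multiple of $1/p$. So the expected number of $u$ with $(k,u)\in\Omega$ is at most $4\lambda q/\sigma+1/p$. For each of the $O(\lambda)$ values of $k$ divisible by $p$, the number is at most $4\lambda q/\sigma+1$. Summing over $k$,
$$E|\Omega|=O\big(\lambda^2(1+q/(\rho\sigma))\big)=\tilde O(1+K/G)=\tilde O(\mu G).$$

Thus the group takes expected time $\tilde O(\mu G)$, which is $\tilde O(1+c(A))$ per member. All groups add their terms to one array $\hat V$. We invert it once, in time $\tilde O(q)=\tilde O(K)$. ∎

## 4. Counting expensive progressions.

Throughout this section, $U\subset[1,n]$ and $N=|U|$. We write $\pi(y)$ for the number of primes up to $y$; for $y\ge2$ it is $\Omega(y/\log y)$.

DEFINITION 2. *A $(D,\mu,L)$-family in $U$ consists of $D\mu$ progressions of length $L$ contained in $U$. They have $D$ distinct differences, and each difference belongs to $\mu$ pairwise disjoint members.*

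### 4.1. A bound from any admissible exponent.

Let $\alpha$ be admissible, with constants $r$ and $C$. Definition 1 counts a difference once, however often it occurs. We first show that there are fewer differences that occur often.

LEMMA 3. *Let $\mathcal E$ be a set of positive integers, each of which is the difference of at least $M$ progressions of length $r$ in $U$. Then $|\mathcal E|=O(M(N/M)^\alpha)$.*

*Proof.* We may assume that $N\ge M$. Put $\gamma=M^{-1/3}/2$. Choose $\theta_i,\beta_i$ independently and uniformly from $\mathbb R/\mathbb Z$ for $i=1,2,3$, and let
$$Z=\{x\in U:\ \|\theta_ix+\beta_i\|\le r\gamma\ \text{ for } i=1,2,3\}.$$
The events $x\in Z$ are pairwise independent and have probability at most $r^3/M$. Hence $E|Z|^2=O((N/M)^2)$. Since $\alpha\le2$, it follows that $E|Z|^\alpha=O((N/M)^\alpha)$.

Fix $d\in\mathcal E$ and a set $W$ of $M$ first terms of $r$-term progressions in $U$ with difference $d$. Let $I$ count the $x\in W$ such that $\|\theta_ix+\beta_i\|\le\gamma$ and $\|\theta_id\|\le\gamma$ for all $i$. If $I>0$, then $Z$ contains an $r$-term progression with difference $d$. We have $E[I]=M(2\gamma)^6=1/M$.

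For distinct $x,x'\in W$, write $(x-x')/d=j/j'$ in lowest terms, and let $H=\max(|j|,|j'|)$. If both points are counted, then $\|\theta_id\|$ and $\|\theta_i(x-x')\|$ are both at most $2\gamma$. The pair $(\theta_i(x-x'),\theta_id)$ is distributed as $(j\psi,j'\psi)$, with $\psi$ uniform. Conditioned on the coordinate whose coefficient is $\pm H$, the other is uniform on $H$ equally spaced points. Taking $\beta_i$ into account, both points are counted with probability at most
$$\big(2\gamma\cdot4\gamma\cdot(4\gamma+1/H)\big)^3\le\frac8{M^2}\Big(\frac{32}M+\frac4{H^3}\Big).$$
For fixed $x$, at most $4H$ points $x'$ give the value $H$. The sum $\sum_H H^{-2}$ converges, which is the reason for using three maps. Therefore $E[I^2]=O(1/M)$, and
$$\Pr[I>0]\ge E[I]^2/E[I^2]=\Omega(1/M).$$

So the $r$-term progressions in $Z$ have $\Omega(|\mathcal E|/M)$ distinct differences in expectation. They always have at most $C|Z|^\alpha$, and the lemma follows. ∎

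LEMMA 4. *A $(D,\mu,L)$-family with $L\ge4r$ satisfies $D\mu^{\alpha-1}=O\big((N/L)^\alpha\log^2n\big)$.*

*Proof.* Let $\mathcal E$ consist of the products $td$, where $d$ is a difference of the family and $t\le L/(2r)$ is prime. An integer up to $n$ has at most $\log n$ prime factors, so
$$|\mathcal E|\ge D\,\pi(L/(2r))/\log n=\Omega(DL/\log^2n).$$
Each member with difference $d$ contains at least $L/2$ progressions of length $r$ with difference $td$. Apply Lemma 3 with $M=\lceil\mu L/2\rceil$. ∎

### 4.2. Bounds for long progressions.

Lemma 4 uses progressions of bounded length. The next lemma uses entire members of the family, following [CK26].

LEMMA 5. *A $(D,\mu,L)$-family with $L\ge8$ satisfies*
$$D\mu=O\Big(\frac{N^2}{L^3}\log^2n\Big)\qquad\text{or}\qquad D^2\mu=O\Big(\tau\,\frac{N^3}{L^3}\log^2n\Big).$$

*Proof.* Let $\deg(u)$ be the number of members that contain $u$. By the Cauchy–Schwarz inequality,
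$$\sum_A\sum_{u\in A}\deg(u)=\sum_u\deg(u)^2\ge(D\mu L)^2/N .$$
For each difference $d$, let $A_d$ be a member with that difference whose inner sum is largest. Then
$$\sum_d\sum_{u\in A_d}\deg(u)\ge D^2\mu L^2/N. \tag{3}$$

Let $g(u)$ be the number of pairs $(x,y)\in U^2$ with $2x-y=u$. A member through $u$, with difference $d'$, has at least $\lfloor L/2\rfloor$ terms on one side of $u$. For every prime $t\le L/4$, it therefore supplies the pair $(u\pm td',\,u\pm2td')$. A given pair arises at most $\log n$ times: $t$ divides $x-u$, it determines $d'$, and $d'$ and $u$ determine the member. Hence
$$g(u)=\Omega\big(\deg(u)\,L/\log^2n\big). \tag{4}$$

Now fix $d$ and a point $s\in A_d$. For a residue $v$ modulo $d$, let $n_1(v)$ count the $x\in U$ with $2x-s\equiv v$, and let $n_2(v)$ count the $y\in U$ with $y\equiv v$. Then
$$\sum_{u\in A_d}g(u)\le\sum_vn_1(v)n_2(v)\le\frac12\sum_v\big(n_1(v)^2+n_2(v)^2\big)\le N+\big|\{(x,x')\in U^2:\ x\ne x',\ d\mid2(x-x')\}\big|.$$
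Each pair $(x,x')$ is counted for at most $\tau$ values of $d$. Summing over $d$, and using (3) and (4),
$$D^2\mu L^3/(N\log^2n)=O(DN+\tau N^2).$$
The two alternatives correspond to the two terms on the right. ∎

FACT 2 ([GP14, Proposition 4.3]). *For every $\eta>0$ there is $c_\eta>0$ such that the union of $D$ progressions of length $L\ge2$ with distinct differences has at least $c_\eta\min\{D^{1-\eta}L,\,L^2\}$ elements.*

### 4.3. The time for a batch.

LEMMA 6. *Consider an instance of Problem 1, and let $T$ exceed a sufficiently large constant. The number of progressions with $c(A)\ge T$ is*

* *(a) $\tilde O(K^2/T^{4-\alpha})$, for admissible $\alpha$;*
* *(b) $\tilde O(\tau^{1/2}K^2/T^{5/2})$;*
* *(c) $\tilde O(K^{2+\eta}/T^3)$, if $T\ge C_\eta\sqrt{\rho K}$ for a suitable constant $C_\eta$;*
* *(d) $\tilde O(K^2/T^3)$, if $\rho n\le K$.*

*Proof.* Divide these progressions into $\tilde O(1)$ classes according to the powers of two $L$ and $\mu$ with $L\le|A|<2L$ and $\mu\le\mu(A)<2\mu$. A class with $D$ distinct differences has fewer than $2D\mu$ members. After truncation, its groups contain a $(D,\mu,L)$-family. From $c(A)\ge T$ and $\rho N\le K$ we get
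$$L\ge\frac T{2\rho}\ge\frac T2,\qquad \frac NL\le\frac{2K}T,\qquad \mu\le\frac K{T^2}.$$
It suffices to bound $D\mu$.

(a) By Lemma 4,
$$D\mu=D\mu^{\alpha-1}\cdot\mu^{2-\alpha}=\tilde O\big((K/T)^\alpha(K/T^2)^{2-\alpha}\big)=\tilde O(K^2/T^{4-\alpha}).$$

(b) In the first case of Lemma 5, $D\mu=\tilde O((N/L)^2/L)=\tilde O(K^2/T^3)$. In the second case, $(D\mu)^2=\tilde O(\tau\mu(N/L)^3)=\tilde O(\tau K^4/T^5)$.

(c) Apply Fact 2 with $\eta'=\eta/(1+\eta)$. We have $L^2\ge T^2/(4\rho^2)\ge C_\eta^2N/4$, so $c_{\eta'}L^2>N$ if $C_\eta$ is large. Therefore $D=O((N/L)^{1+\eta})=O(K^{1+\eta}/T)$. Multiply by $\mu\le K/T^2$.

(d) Every difference is at most $n/(L-1)$, so $D=O(n/L)=O(K/T)$. Multiply by $\mu\le K/T^2$. ∎

THEOREM 4. *`BatchSample` uses space $\tilde O(m+K)$ and expected time $\tilde O(m+K+m\Gamma)$, where $\Gamma$ is any of*

* *(a) $(K^2/m)^{1/(4-\alpha)}$, for admissible $\alpha$;*
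* *(b) $\tau^{1/5}(K^2/m)^{2/5}$;*
* *(c) $\sqrt{\rho K}+(K^{2+\eta}/m)^{1/3}$;*
* *(d) $(K^2/m)^{1/3}$, if $\rho n\le K$.*

*Proof.* Steps 1, 2, 4, and 5 take time $\tilde O(m+K)$. By Lemma 2, it remains to bound $\sum_Ac(A)$. Progressions whose cost is below the threshold in Lemma 6 contribute $O(m)$, or $O(m+m\sqrt{\rho K})$ in case (c).

The other costs fall into $O(\log K)$ ranges $[T,2T)$. If Lemma 6 gives the bound $B/T^\beta$, such a range contributes at most
$$2T\min\{m,\,B/T^\beta\}\le2m(B/m)^{1/\beta}.$$
Substituting the four bounds proves the theorem. ∎

## 5. Algorithm for progression-efficient $F_0$.

Let $U_i$ be the union of the first $i$ items. We use a rough estimate of $|U_i|$ to choose the level.

FACT 3. *With $\tilde O(1)$ space and time per item, one can maintain numbers $V_1\le V_2\le\dots\le n$ such that, with probability at least $1-\nu^{-3}$, we have $|U_i|\le V_i\le2|U_i|$ for all $i$.*

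To see this, run the algorithm of [MVC21, Corollary 1.9] with accuracy $1/3$ and failure probability $\nu^{-4}$. Multiply its current estimate by $3/2$, take the running maximum, and cap the result at $n$.

### 5.1. Algorithm description.

Put $K=\lceil400/\epsilon^2\rceil$ and $K'=\lceil64/\epsilon\rceil$. Let $\ell_i$ and $\ell'_i$ be the least levels with $2^{-\ell_i}V_i\le K$ and $2^{-\ell'_i}V_i\le K'$. Each arriving item is placed in a buffer of capacity $S=\lceil\epsilon^{-2}\rceil$.

**The samples.** We keep $O(\log\frac2\delta)$ independent copies of the sample, each with its own hash function $h$. A *flush* at time $i$ does the following in each copy.

1. Discard the stored points $x$ with $h(x)\notin R_{\ell_i}$.
2. Add the output of `BatchSample`, run on the buffer with level $\ell_i$ and parameter $K$.
3. Set the estimate of the copy to the number of stored points divided by $P_{\ell_i}$.

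The buffer is then emptied and the median of the estimates is recorded. A copy that stores more than $K^+$ points is abandoned and reports 0 from then on.

**The watchers.** We must also flush when the buffer has changed $F_0$ noticeably. Detecting such a change needs only a sample of size about $1/\epsilon$. We run $5\lambda$ *watchers*, each with its own independent hash function. A watcher maintains its sample of $U_i$ at level $\ell'_i$ after every item, as described in Lemma 9. It requests a flush whenever a new point enters this sample. It retires if the sample exceeds $100\lambda K'$ points.

**When a new progression arrives.** We add it to the buffer and update $V_i$ and the watchers. We flush if the buffer is full or a watcher requests it.

**When an estimate is asked for.** We return the recorded median, which is initially 0.

### 5.2. Proof of correctness.

Condition on numbers $V_i$ that satisfy Fact 3. The levels are then fixed, and
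$$2^{-\ell_i}|U_i|\le K,\qquad\text{while}\quad 2^{-\ell_i}|U_i|>K/4\ \text{ unless }\ell_i=0. \tag{5}$$
The same holds for $\ell'_i$ and $K'$.

LEMMA 7. *With probability at least $1-\nu^{-3}$, the following holds for all $j<i$. If $|U_i\setminus U_j|>\frac\epsilon2|U_i|$, then there is a flush at some time in $(j,i]$.*

*Proof.* Fix such a pair and one watcher. Apply Markov's inequality at the last time each level is used. It shows that the watcher retires with probability at most $(\lambda+1)/(100\lambda)\le1/50$.

If $\ell'_i=0$, the watcher's sample of $U_i\setminus U_j$ at level $\ell'_i$ is nonempty. Otherwise its expected size is at least $\frac\epsilon2\cdot\frac{K'}8\ge4$ by (5). By Chebyshev's inequality, it is empty with probability at most $1/4$.

Levels never decrease. So if the watcher has not retired, a point of this sample caused a request when it first arrived, at a time in $(j,i]$. Thus each watcher fails with probability less than $1/2$, and all of them fail with probability at most $\nu^{-5}$. There are at most $\nu^2$ pairs. ∎

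LEMMA 8. *Fix the flush times, and let $j$ be one of them. With probability at least $4/5$, the estimate of a given copy at time $j$ is within a factor $1\pm\epsilon/2$ of $|U_j|$.*

*Proof.* The flush times are independent of the copy's hash function. For each level $\ell$ in use, let $i(\ell)$ be the last time with $\ell_i=\ell$. By (5), the expected number of near points of $U_{i(\ell)}$ at level $\ell$ is at most $3\lambda K$. So with probability at least $1-1/50$, this number is at most $K^+$ for every $\ell$.

On this event Theorem 3 applies to every flush. Except with probability $\nu^{-3}$, the copy is never abandoned and stores exactly $X_{\ell_j}(U_j)$ at time $j$.

If $\ell_j=0$, the estimate is exact. Otherwise $|X_{\ell_j}(U_j)|$ has mean $P_{\ell_j}|U_j|\ge K/8$, and its variance is at most its mean. Its relative error exceeds $\epsilon/2$ with probability at most $32/(\epsilon^2K)\le0.08$. ∎

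Consider a query at time $i$, and let $j$ be the time of the last flush. By Lemma 7, $|U_j|\ge(1-\epsilon/2)|U_i|$. By Lemma 8 and a Chernoff bound, the median is within a factor $1\pm\epsilon/2$ of $|U_j|$, except with probability $\delta/2$. Since $2\nu^{-3}\le\delta/2$, the answer is an $(\epsilon,\delta)$-estimate of $|U_i|$.

### 5.3. Time and space complexity.

We continue to condition on Fact 3.

LEMMA 9. *The watchers can be run in space $\tilde O(\epsilon^{-2})$ and total expected time $\tilde O(m+\epsilon^{-2})$. They request $\tilde O(1/\epsilon)$ flushes.*

*Proof.* While the level is unchanged, a watcher's sample only grows, and its size is capped. This bounds the number of requests.

Fix a watcher and a level $\ell'$, and let $L_0=4\cdot2^{\ell'}$. If an item has fewer than $L_0$ terms, we list its sample by Fact 1, in expected time $\tilde O(1)$.

Longer items are kept in a search tree, which is cleared when the level changes. Overlapping items with the same difference are merged. For a new long item, we list the sample only on the pieces not already covered by stored progressions with that difference, and then merge it into the tree. All but one of these pieces can be charged to stored progressions that the merge removes.

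Let $\Lambda$ be the total length of the stored progressions at the end of the level, and let $N$ be the size of the union of the stream at that time. For each prime $t\le L_0/2$, a stored progression of length $L$ and difference $d$ contains at least $L/2$ pairs $(x,x+td)$. Each pair of points arises at most $\log n$ times. Hence $\Lambda\,\pi(L_0/2)/2\le N^2\log n$, that is, $\Lambda=\tilde O(N^2/L_0)$.

By (5), $N/L_0\le K'$. So the tree never holds more than $\Lambda/L_0=\tilde O(K'^2)$ progressions. The pieces have total length $\Lambda$, so the expected number of points listed on them is at most $4\Lambda/L_0=\tilde O(K'^2)$. Summing over the levels and the watchers proves the lemma. ∎

*Proof of Theorem 1.* Correctness was shown in section 5.2, and a query reads one stored number. The space is $\tilde O(S+K)=\tilde O(\epsilon^{-2})$ by Theorem 4 and Lemma 9.

There are at most $m/S+\tilde O(1/\epsilon)$ flushes. The time bounds of Theorem 4 increase with the number of progressions, so we may apply them with $S$ progressions to every flush. Since $K=\Theta(S)$, a flush takes expected time $\tilde O(ST)$ with $T$ as in (a) or (b). If $|U_i|\ge\epsilon^{-8/3}$, then (5) gives
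$$\sqrt{\rho K}\le K/\sqrt{|U_i|}=O(\epsilon^{-2/3}),$$
so the same holds with $T$ as in (c). The total is $\tilde O((m+S/\epsilon)T)$. For a single query at the end, we omit the watchers and flush once more, for a total of $\tilde O((m+S)T)$.

Finally, suppose that Fact 3 fails. We halt the algorithm if it exceeds its space bound. Its expected time is then $\tilde O(\nu^3)$, and this case has probability at most $\nu^{-3}$, so it does not affect the expectation. ∎

## 6. Applications and extensions.

### 6.1. Exact unions.

*Proof of Theorem 2.* Take $\ell=0$, so that $X_0(U)=U$. Use Fact 3 to find $K$ with $N\le K\le2N$; its failure is handled as above. The hypothesis of Theorem 3 holds for every $h$, because $|U|\le K^+$. Parts (a) and (b) of Theorem 4 give the first two bounds. For the third, take $K=n$ and use part (d). ∎

### 6.2. Trading space for time.

The analysis in section 5 applies to any buffer size $S$ with $\epsilon^{-2}\le S\le\epsilon^{-4}$. By Theorem 4(a), a flush then takes expected time $\tilde O(ST)$, where $T=(\epsilon^{-4}/S)^{1/(4-\alpha)}$. The algorithm uses $\tilde O(S)$ bits and total expected time $\tilde O((m+S/\epsilon)T)$. Thus, on streams with at least $S/\epsilon$ items, it achieves the trade-off
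$$S\cdot T^{\,4-\alpha}=\epsilon^{-4}$$
up to logarithmic factors, for every admissible $\alpha$. At $S=\epsilon^{-4}$, progressions with arbitrary differences take polylogarithmic amortized time, as intervals do.

We prove no lower bound. In particular, polylogarithmic time with $\tilde O(\epsilon^{-2})$ bits is not ruled out, and our exponent $2/3$ remains conditional in general while $F_0<\epsilon^{-8/3}$.
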